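# Achieving Zero Constraint Violation with a Single Stationary Policy via Gradual Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods for constrained Markov decision processes (CMDPs) usually guarantee feasibility only for a mixture, in which one iterate is drawn at the start of an episode and followed throughout. We convert any such mixture into one stationary policy whose reward and constraint values are at least as large, up to $\epsilon$ and an on-policy classification error. The conversion is model-free, takes $\tilde O(\epsilon^{-2})$ trajectories, and allows any number of constraints and general state and action spaces. It needs no coverage condition, occupancy ratio, regularization or generative model. Combined with an unconstrained learner, it gives a near-optimal stationary policy with zero constraint violation. We show that its dependence on the classification error is optimal. We also give a polynomial reduction to unconstrained reinforcement learning that uses no classifier.

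## 1 Introduction

Bai, Bedi and Aggarwal (2023) asked whether a model-free method can satisfy constraints exactly in large state and action spaces. Their conservative primal-dual algorithm does so in expectation and on average over its iterates. The same averaging appears in the later $\tilde O(\epsilon^{-2})$ result of Mondal and Aggarwal (2024b). These guarantees describe a mixture, and every component of that mixture may be infeasible or far from optimal. Yet the problem being solved is posed over stationary policies.

For tabular problems the difference is harmless, because normalizing the mixture's occupancy measure gives a stationary policy with the same values (Derman and Strauch 1966; Altman 1999). In large spaces that policy involves occupancy ratios that may be impossible to represent or learn. Arguments based on it therefore assume that the parametrization approximates *every* stationary policy (Paternain et al. 2019). This is the origin of the error $\epsilon_{bias2}$ in Bai, Bedi and Aggarwal, who leave its removal open. Existing last-iterate methods avoid mixtures, at the cost of slower rates or larger approximation errors. This leads to our question: "*Can every guarantee for a mixture be turned into a guarantee for one stationary policy, at the same rate in $\epsilon$?*"

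We show that it can, under an on-policy approximation condition. A mixture is a controller that remembers which component it drew. For any weighting of the reward and the constraints, some rule that sees only the state chooses a component at least as well as this memory does. We let such rules overwrite the memory with a probability that rises slowly from zero to one, and we adapt the weights so that no coordinate falls behind. The contributions are the following.

- **Conversion.** Any mixture becomes a stationary policy after $\tilde O(\epsilon^{-2})$ trajectories and polynomially many calls to a cost-sensitive classifier (Theorem 1).
- **Zero violation.** With $I$ constraints, $\tilde O(I)$ calls to any unconstrained learner, followed by the conversion, give one stationary policy that is exactly feasible with high probability (Theorem 2). Universal approximation is not needed.
- **A reduction without classifiers.** If the learner also works when its actions are randomly overridden, a plain state-wise average of its outputs suffices (Theorem 3).
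- **Lower bounds.** The approximation term in Theorem 1 is tight, and the override condition in Theorem 3 cannot be dropped, even for one constraint (Theorem 4).

| Algorithm | Samples | Output | Violation | Error floor |
|---|---|---|---|---|
| Bai, Bedi and Aggarwal (2023) | $\tilde O(\epsilon^{-4})$ | Mixture | Zero in expectation | $\sqrt{\epsilon_{bias}}+\epsilon_{bias2}$ |
| Mondal and Aggarwal (2024b) | $\tilde O(\epsilon^{-2})$ | Mixture | $\epsilon$ + floor | $\sqrt{\epsilon_{bias}}$ |
| Mondal and Aggarwal (2026) | $\tilde O(\epsilon^{-2}\min\{\epsilon^{-2},\epsilon_{bias}^{-1/3}\})$ | Stationary | $\epsilon$ + floor | $\epsilon_{bias}^{1/6}$ |
| Ni and Kamgarpour (2025) | $\tilde O(\epsilon^{-6})$ | Stationary | Zero w.h.p. | $\sqrt{\epsilon_{bias}}$ |
| **Theorem 2 and Remark 3** | $\tilde O(\epsilon^{-2})$ | **Stationary** | **Zero w.h.p.** | $\sqrt{\epsilon_{bias}}+\epsilon_{gate}$ |
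| Lower bound (Vaswani et al. 2022) | $\Omega(\epsilon^{-2})$ | | | |

*Table 1: Results for general parametrization. The definition of the transfer error $\epsilon_{bias}$ varies between rows. Our output combines at most $I+1$ parametrized policies through learned gates. The other stationary outputs stay in the original class.*

## 2 Related Work

**Mixtures and last iterates.** Lagrangian reductions to unconstrained learning return mixtures (Le et al. 2019; Miryoosefi et al. 2019), and our first stage is a cutting-plane reduction of this kind. Single policies have been obtained through regularization (Ding et al. 2023; Mondal and Aggarwal 2026) or barriers (Ni and Kamgarpour 2025). The barrier method also keeps its training iterates feasible. For log-linear policies, Lu et al. (2026) avoid coverage with $\tilde O(\epsilon^{-3.5})$ gradient evaluations, provided the approximation error is $O(\epsilon^4)$. These analyses concern particular optimization schemes, whereas our conversion does not depend on how the mixture was found.

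**Policy improvement by supervised learning.** Mixing in classifiers slowly is the idea behind conservative policy iteration (Kakade and Langford 2002) and SEARN (Daumé et al. 2009), the closest algorithmic ancestor of ours. Choosing among base policies by their values is policy switching (Chang et al. 2004; Hussing et al. 2024). These methods improve one scalar objective. Feng et al. (2022) apply a related rule to CMDPs and bound the Lagrangian. We control all coordinates by approachability (Blackwell 1956), applied while the memory is being erased. Our recursive estimator follows SARAH (Nguyen et al. 2017) and its use in conservative policy iteration (Agarwal et al. 2023).

## 3 Problem Formulation

The CMDP has standard Borel state and action spaces, transition kernel $P$, initial distribution $\rho$ and discount factor $\gamma$. Put $H=1/(1-\gamma)$. We collect the reward $r\in[0,1]$ and the constraint functions $g^1,\dots,g^I\in[-1,1]$ into a vector $c(s,a)\in\mathbb R^m$, where $m=I+1\ge2$. The value of a policy is
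$$J(\pi)=(J_r,J_{g^1},\dots,J_{g^I})(\pi)=\mathbf E\Big[\sum_{t\ge0}\gamma^t c(s_t,a_t)\Big].$$
Vector inequalities are coordinatewise, and a scalar is subtracted from every coordinate. We write $\Delta_m$ for the probability simplex in $\mathbb R^m$. The learner can only run trajectories from $\rho$.

A *mixture* $\mathsf p$ draws $k\in[K]$ with probability $p_k$ and follows the stationary policy $\pi_k$ forever, so $J(\mathsf p)=\sum_kp_kJ(\pi_k)$. Fix any class $\Pi$ of stationary policies. Our benchmark is
$$J^*=\sup\{J_r(\mathsf p):\ \mathsf p\text{ is a mixture from }\Pi,\ J_{g^i}(\mathsf p)\ge0\ \ \forall i\}.$$
It is at least the reward of every feasible member of $\Pi$.

**Assumption 1 (Slater Condition).** Some mixture from $\Pi$ has $J_{g^i}\ge\varphi>0$ for every $i$.

## 4 Proposed Approach

### 4.1 Forgetful Controllers and Their Properties

Fix a mixture $\mathsf p$ and an integer $n$. A *gate* is a map $q$ from states to distributions on $[K]$. Given gates $q_1,\dots,q_j$, the controller $C_j$ holds a label $k$, initially drawn from $p$. At every step it does the following.

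1. It draws a fresh *ticket* $U$ uniformly from $[n]$.
2. If $U\le j$, it replaces its label by a draw from $q_U(\cdot|s)$.
3. It acts according to $\pi_k(\cdot|s)$, where $k$ is its current label.

Thus $C_0$ is the mixture. The controller $C_n$ always discards its old label, so it is the stationary policy
$$\pi_{out}(\cdot|s)=\frac1n\sum_{j=1}^n\sum_{k=1}^K q_j(k|s)\,\pi_k(\cdot|s).\tag{1}$$

For a controller $C$, let $V_C(s,k)\in[-H,H]^m$ be its value when it is about to act at $s$ with label $k$. Let $\nu_C$ be the normalized discounted distribution of the state and the label held on arrival. The advantage of a gate over the memory is
$$A_C(q)=\mathbf E_{(s,k)\sim\nu_C,\ k'\sim q(\cdot|s)}\big[V_C(s,k')-V_C(s,k)\big].$$
For $C=C_j$ we write $V_j$, $\nu_j$ and $A_j$. The method rests on two facts. All proofs are in the Appendix.

**Lemma 1.** *For every controller $C$ and every $w\in\Delta_m$, the greedy gate $s\mapsto\arg\max_k w\cdot V_C(s,k)$ satisfies $w\cdot A_C(q)\ge0$.*

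**Lemma 2.** *For $1\le j\le n$,*
$$\Big\|J(C_j)-J(C_{j-1})-\frac Hn A_{j-1}(q_j)\Big\|_\infty\le\frac{4H^3}{n^2}.$$

### 4.2 The Gradual Forgetting Method

Let $\mathcal Q$ be a finite class of gates. For a Lipschitz class with $d$ bounded parameters, take a net with $\ln|\mathcal Q|=\tilde O(d)$.

A *probe* (Algorithm 2) returns an unbiased estimate $X(q)$ of $A_j(q)$ for all $q$ at once. Estimating every $A_j$ from scratch would be too costly. However, $C_j$ and $C_{j-1}$ behave identically unless some ticket equals $j$. Call this event $E_j$. Its probability $\alpha$ in a probe depends only on $\gamma$ and $n$. We can condition on $E_j$ because all tickets are drawn before the trajectory starts.

**Algorithm 1: Gradual Forgetting**

*Input:* mixture $\mathsf p$, gate class $\mathcal Q$, number of stages $n$.

1. Let $\hat A_0$ be the average of $n$ probes of $C_0$. Let $w_1\in\Delta_m$ be uniform, and put $\lambda=\sqrt{8\ln m/n}/(6H)$.
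2. For $j=1,\dots,n$:
   - (a) Choose $q_j\in\arg\max_{q\in\mathcal Q}w_j\cdot\hat A_{j-1}(q)$, and put $x_j=\hat A_{j-1}(q_j)$.
   - (b) Set $w_{j+1,i}\propto w_{j,i}\exp(-\lambda x_{j,i})$.
   - (c) Draw a probe $X^+$ of $C_j$ and a probe $X^-$ of $C_{j-1}$, each conditioned on $E_j$.
   - (d) Set $\hat A_j=\hat A_{j-1}+\alpha(X^+-X^-)$.
3. Return the policy (1).

**Algorithm 2: Probe a Controller**

1. Draw $t,t'$ independently with $\Pr(t=i)=\Pr(t'=i)=(1-\gamma)\gamma^i$. Draw $k'$ uniformly from $[K]$, and draw tickets $U_0,\dots,U_{t+t'}$.
2. Run the controller from $\rho$ with these tickets. At step $t$, record the state $s$ and the arrival label $k$, ignore $U_t$, and set the label to $k'$.
3. Let $\tilde c$ be the vector observed at step $t+t'$. Return
$$X(q)=KH\,\tilde c\,\big(q(k'|s)-\mathbf 1\{k=k'\}\big).$$

Step 2(a) of Algorithm 1 is cost-sensitive classification on the recorded states. To obtain zero violation, we apply Algorithm 1 to a mixture whose constraints hold with a margin $\kappa$. This is the conservative device used by Bai, Bedi and Aggarwal (2023).

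## 5 Convergence Rate Results

The conversion needs one assumption, namely that $\mathcal Q$ can compete with the memory.

**Assumption 2.** For every controller $C$ with gates in $\mathcal Q$ and every $w\in\Delta_m$,
$$\max_{q\in\mathcal Q}w\cdot A_C(q)\ge-\epsilon_{gate}.$$

**Lemma 3.** *Each of the following conditions implies Assumption 2.*

1. *For all $C$ and $w$, some $q\in\mathcal Q$ is within $\nu_C$-average total variation $e$ of either the greedy gate or the posterior $\nu_C(k|s)$. Then one can take $\epsilon_{gate}=2He$.*
2. *For all $C$ and $w$, the class contains $s\mapsto\arg\max_kf_k(s)$ for critics satisfying $\mathbf E_{s\sim\nu_C}\max_k|f_k(s)-w\cdot V_C(s,k)|\le e$. Then one can take $\epsilon_{gate}=2e$.*

**Remark 1.** The error is measured under the distribution that the controller itself generates, so nothing is transferred to an unknown optimal policy.

For example, consider a low-rank MDP with $P(\cdot|s,a)=\phi(s,a)^\top\psi(\cdot)$ and $c_i=\phi^\top\theta_i$, where $\phi$ lies in a known finite class $\Phi$. Assume the usual bounds $\|\phi\|\le1$, $\|\theta_i\|\le\sqrt d$ and $\|\int f\,d\psi\|\le\sqrt d\|f\|_\infty$. By the Bellman equation, $w\cdot V_C(s,k)$ is linear in $\mathbf E_{a\sim\pi_k(\cdot|s)}\phi(s,a)$, with a coefficient of norm at most $H\sqrt d$. A net over these coefficients gives $\epsilon_{gate}=2e$ with
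$$\ln|\mathcal Q|\le\ln|\Phi|+Kd\ln(1+2H\sqrt d/e).$$
Occupancy ratios, by contrast, depend on $\psi$, which can be arbitrarily complex.

### 5.1 From a Mixture to a Stationary Policy

**Lemma 4.** *With probability at least $1-\beta$, for all $j\le n$ and $q\in\mathcal Q$,*
$$\|\hat A_j(q)-A_j(q)\|_\infty\le\zeta:=6KH^2\sqrt{\ln(2m|\mathcal Q|/\beta)/n}.$$

**Theorem 1.** *Let Assumption 2 hold, let $\eta,\beta\in(0,1)$, and take*
$$n=\Big\lceil\frac{576K^2H^6}{\eta^2}\ln\frac{2m|\mathcal Q|}{\beta}\Big\rceil.$$
*Algorithm 1 makes $n$ classification calls and uses $3n$ trajectories, each of expected length at most $12H$. With probability at least $1-\beta$, its stationary output satisfies*
$$J(\pi_{out})\ge J(\mathsf p)-H\epsilon_{gate}-\eta.$$

Primal-dual algorithms return mixtures with many components. These can first be thinned by the recombination method of Litterer and Lyons (2012), so the rate in $\eta$ is preserved.

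**Lemma 5.** *With probability at least $1-\beta$, any finite mixture can be replaced by a mixture of at most $I+2$ of its components while changing each value by at most $\eta$. This takes $\tilde O(IH^2/\eta^2)$ trajectories, with polylogarithmic dependence on the original number of components.*

**Remark 2.** Applying Theorem 1 to $(c,-c)$ matches the values from both sides. The conversion therefore also preserves, up to the same order of error, equality constraints and any Lipschitz function of $J$.

### 5.2 Global Convergence with Zero Constraint Violation

**Assumption 3.** Given $w\in\Delta_m$, an unconstrained solver uses $N$ trajectories and returns a stationary policy $\pi$ with
$$w\cdot J(\pi)\ge\sup_{\pi'\in\Pi}w\cdot J(\pi')-\epsilon_{opt}.$$
Any prescribed failure probability can be achieved at logarithmic cost.

Let $J^*_\kappa$ be the benchmark with the constraints tightened to $J_{g^i}\ge\kappa$.

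**Lemma 6.** *Let Assumptions 1 and 3 hold, and let $0\le\kappa\le\varphi$ and $\eta\in(0,1)$. Then $J^*_\kappa\ge J^*-H\kappa/\varphi$. Moreover, $O(I\ln^2(4H/\eta))$ solver calls and $\tilde O(IH^2/\eta^2)$ further trajectories give, with probability at least $1-\beta$, a mixture of at most $I+1$ policies with*
$$J(\mathsf p)\ge(J^*_\kappa,\kappa,\dots,\kappa)-\epsilon_{opt}-4\eta.$$

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let Assumption 2 hold for mixtures of at most $I+1$ solver outputs. For $\epsilon\in(0,1)$, put*
$$\eta=\frac{\epsilon\varphi}{10H},\qquad\kappa=\epsilon_{opt}+H\epsilon_{gate}+5\eta,$$
*and suppose that $\kappa\le\varphi$. Apply Algorithm 1 to the mixture of Lemma 6. With probability at least $1-2\beta$,*
$$J_{g^i}(\pi_{out})\ge0\quad\forall i,\qquad J^*-J_r(\pi_{out})\le\epsilon+\frac{2H}{\varphi}\big(\epsilon_{opt}+H\epsilon_{gate}\big).$$
*The number of trajectories is*
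$$\tilde O\Big(IN+\frac{I^2\ln(2|\mathcal Q|)}{(1-\gamma)^8\varphi^2\epsilon^2}\Big).$$

**Remark 3.** Suppose that the score is bounded and Lipschitz, the Fisher matrix is uniformly positive definite, and each unconstrained problem $w\cdot c$ has transfer error at most $\epsilon_{bias}$. Mondal and Aggarwal (2024a) show that a random iterate of accelerated natural policy gradient then has expected gap $\eta+O(\sqrt{\epsilon_{bias}})$ after $\tilde O(\eta^{-2})$ samples. Here factors of $H$ and constants of the parametrization are suppressed.

This gap is nonnegative. Markov's inequality, repetition and Monte Carlo selection therefore give Assumption 3 at the same order, which yields our row of Table 1. The transfer and Fisher conditions enter only through this choice of solver.

### 5.3 Removing the Gate Class

For $\tau\in[0,1)$ and a stationary policy $\bar\pi$, the *blend* $\mathcal M[\tau,\bar\pi]$ is the MDP in which each chosen action is replaced, with probability $\tau$, by a draw from $\bar\pi(\cdot|s)$. The learner can simulate blends. A blend of a linear MDP is again linear, with features $(1-\tau)\phi(s,a)+\tau\mathbf E_{a'\sim\bar\pi(\cdot|s)}\phi(s,a')$.

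**Assumption 4.** For every $w\in\Delta_m$, the solver returns a stationary policy that is $\epsilon_{opt}$-optimal among all policies. It does so in every blend with an average of its earlier outputs, and from every start distribution obtained by running a policy from $\rho$ to a random time. Failure probabilities are as in Assumption 3.

**Theorem 3.** *Let $\Pi$ contain all stationary policies, and let Assumptions 1 and 4 hold. For $\eta\in(0,1)$, put*
$$n=\Big\lceil\frac{81H^4}{\eta^2}\ln\frac{m+1}{\beta}\Big\rceil,\qquad\kappa=\big(1+H(1+\ln n)\big)\epsilon_{opt}+5\eta,$$
*and suppose that $\kappa\le\varphi$. After Lemma 6, another $n$ solver calls and $2n$ trajectories produce policies $\sigma_1,\dots,\sigma_n$ with the following property. With probability at least $1-3\beta$, the stationary policy $\frac1n\sum_j\sigma_j(\cdot|s)$ satisfies every constraint and has reward at least $J^*-2H\kappa/\varphi$.*

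Thus, in any family of MDPs closed under scalarization, blending and restarting, polynomial learnability of stationary policies carries over from the unconstrained problem to the constrained one, with zero violation.

### 5.4 Lower Bounds

**Theorem 4.** *Fix $\gamma$, $\delta\in(0,1/2]$ and a budget $B$. Consider any algorithm that observes at most $B$ states and returns an arbitrary stationary policy.*

1. *There is a finite CMDP with one constraint, a mixture of two policies, and a class of two gates with $\epsilon_{gate}=\delta$, on which the following holds with probability at least $0.9$. Some coordinate of the output's value lies at least $(H-1)\delta/3$ below the mixture's.*
2. *Suppose that the algorithm may also make $B$ solver calls, from start distributions as in Assumption 4 but without blends. There is a finite CMDP with one constraint, $\varphi=H$ and $J^*=H/2$, and a $\delta$-optimal solver, on which the following holds with probability at least $0.9$. The output is infeasible or has reward at most $6$.*

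## 6 Conclusion

A mixture's memory can be erased gradually while all of its values are maintained. This gives zero violation for one stationary policy at the optimal rate in $\epsilon$. It also replaces universal approximation by an on-policy condition whose contribution to the conversion error is tight.

Several limitations remain. The output is an ensemble and generally lies outside the original parametric class. Training trajectories need not be feasible, and choosing $\kappa$ requires upper bounds on the approximation errors. We have not optimized the powers of $H$ in the sample complexity.

## References

- Agarwal, N.; Bullins, B.; Singh, K. 2023. Variance-reduced conservative policy iteration. *ALT*.
- Altman, E. 1999. *Constrained Markov Decision Processes*.
- Bai, Q.; Bedi, A. S.; Aggarwal, V. 2023. Achieving zero constraint violation for constrained reinforcement learning via conservative natural policy gradient primal-dual algorithm. *AAAI*.
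- Bertsimas, D.; Vempala, S. 2004. Solving convex programs by random walks. *JACM*.
- Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Chang, H. S.; Givan, R.; Chong, E. 2004. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dyn. Syst.*
- Daumé, H.; Langford, J.; Marcu, D. 2009. Search-based structured prediction. *Machine Learning*.
- Derman, C.; Strauch, R. 1966. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*
- Ding, D.; Wei, C.-Y.; Zhang, K.; Ribeiro, A. 2023. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. *NeurIPS*.
- Feng, Z.; Zhang, B.; Bi, J.; Soh, H. 2022. Safety-constrained policy transfer with successor features. arXiv:2211.05361.
- Hussing, M.; Kearns, M.; Roth, A.; Sengupta, S.; Sorrell, J. 2024. Oracle-efficient reinforcement learning for max value ensembles. *NeurIPS*.
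- Kakade, S.; Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.
- Le, H.; Voloshin, C.; Yue, Y. 2019. Batch policy learning under constraints. *ICML*.
- Litterer, C.; Lyons, T. 2012. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.*
- Lu, M.; Lin, M. Q.; Chen, M.; Vaswani, S. 2026. Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524.
- Miryoosefi, S.; Brantley, K.; Daumé, H.; Dudík, M.; Schapire, R. 2019. Reinforcement learning with convex constraints. *NeurIPS*.
- Mondal, W. U.; Aggarwal, V. 2024a. Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. *AISTATS*.
- Mondal, W. U.; Aggarwal, V. 2024b. Sample-efficient constrained reinforcement learning with general parameterization. *NeurIPS*.
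- Mondal, W. U.; Aggarwal, V. 2026. Last-iterate convergence of general parameterized policies in constrained MDPs. *TMLR*.
- Nguyen, L.; Liu, J.; Scheinberg, K.; Takáč, M. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Ni, T.; Kamgarpour, M. 2025. A safe exploration approach to constrained Markov decision processes. *AISTATS*.
- Paternain, S.; Chamon, L.; Calvo-Fullana, M.; Ribeiro, A. 2019. Constrained reinforcement learning has zero duality gap. *NeurIPS*.
- Vaswani, S.; Yang, L.; Szepesvári, C. 2022. Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*.

# Appendix

We use three standard results.

- **Azuma–Hoeffding.** If the increments of a martingale $M$ with $M_0=0$ lie in predictable intervals of lengths $l_j$, then $\Pr(\max_jM_j\ge x)\le\exp(-2x^2/\sum_jl_j^2)$.
- **Hedge.** Suppose that all coordinates of $x_1,\dots,x_n\in\mathbb R^m$ lie in an interval of length $l$. Exponential weights with rate $\sqrt{8\ln m/n}/l$ satisfy $\sum_jw_j\cdot x_j\le\min_i\sum_jx_{j,i}+l\sqrt{n\ln m/2}$.
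- **Grünbaum.** A halfspace whose boundary passes through the centroid of a convex body contains at most $1-1/e<2/3$ of its volume.

## A Proof of Helpful Lemmas

### A.1 Proof of Lemmas 1 and 3

At every $(s,k)$ we have $\max_{k'}w\cdot V_C(s,k')\ge w\cdot V_C(s,k)$. Averaging over $\nu_C$ proves Lemma 1.

Redrawing the label from $\nu_C(\cdot|s)$ leaves the law of $(s,k)$ unchanged, so the posterior gate has $A_C=0$. Changing a gate by average total variation $e$ changes $w\cdot A_C$ by at most $2He$. This proves the first part of Lemma 3.

At each state, the maximizer of $f_k(s)$ loses at most $2\max_k|f_k(s)-w\cdot V_C(s,k)|$ against the greedy gate. Averaging proves the second part. ∎

### A.2 Proof of Lemma 2

Write $V=V_{j-1}$ and $V(s,q)=\sum_kq(k|s)V(s,k)$. The value of $C_{j-1}$ on arrival, before its ticket is drawn, is
$$W(s,k)=\frac1n\sum_{u<j}V(s,q_u)+\Big(1-\frac{j-1}n\Big)V(s,k).$$
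The Bellman equation reads $V(s,k)=\mathbf E[c(s,a)+\gamma W(s',k)]$, where $a\sim\pi_k(\cdot|s)$ and $s'\sim P(\cdot|s,a)$.

Now run $C_j$. Let $k_t$ be its arrival label at step $t$, so that it acts with label $k_{t+1}$. Then
$$\mathbf E\,c(s_t,a_t)=\mathbf E\big[V(s_t,k_{t+1})-\gamma W(s_{t+1},k_{t+1})\big].$$
Multiply by $\gamma^t$, sum over $t$, and use $\mathbf EW(s_0,k_0)=J(C_{j-1})$. This gives
$$J(C_j)-J(C_{j-1})=\sum_{t\ge0}\gamma^t\,\mathbf E\big[V(s_t,k_{t+1})-W(s_t,k_t)\big]=\frac Hn\,\mathbf E_{\nu_j}\big[V(s,q_j)-V(s,k)\big].$$
The last equality holds because the two controllers differ only on ticket $j$.

Couple the controllers through their tickets. They arrive at step $t$ with the same state and label except with probability at most $t/n$. Hence the total variation distance between $\nu_j$ and $\nu_{j-1}$ is at most $H/n$. The integrand lies in $[-2H,2H]^m$, so replacing $\nu_j$ by $\nu_{j-1}$ changes each coordinate by at most $(H/n)(4H)(H/n)$. ∎

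### A.3 Proof of Lemma 5

Suppose that there are at most $(m+1)2^R$ components, with $R\ge1$. Split them into $2(m+1)$ groups of size at most $2^{R-1}$. Estimate the value of each nonempty group's normalized mixture to accuracy $\eta/(2R)$. By Hoeffding's inequality this takes $\tilde O(R^2H^2/\eta^2)$ trajectories per group.

By Carathéodory's theorem, some reweighting of at most $m+1$ groups preserves the weighted sum of the estimates. The true value then moves by at most $\eta/R$, and at most $(m+1)2^{R-1}$ components remain. Performing $R$ such halvings, all at the same accuracy, proves the lemma. ∎

## B Convergence of the Estimation Procedure

We prove Lemma 4. In a probe of $C_j$, the pair $(s,k)$ has law $\nu_j$, and $\mathbf E[H\tilde c\mid s,k,k']=V_j(s,k')$. Since $k'$ is uniform, $\mathbf EX(q)=A_j(q)$. Also $\|X(q)\|_\infty\le KH$.

A probe has $L=t+t'+1$ tickets, and $\mathbf EL=2H-1$. Therefore $\alpha\le2H/n$. On the complement of $E_j$, probes of $C_j$ and $C_{j-1}$ have the same law. Conditionally on everything before step 2(c), it follows that
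$$\mathbf E\big[\alpha(X^+(q)-X^-(q))\big]=A_j(q)-A_{j-1}(q).$$

Fix $q$ and a coordinate. The errors $\hat A_j(q)-A_j(q)$ are thus values of one martingale. Its first $n$ increments come from the initial probes and lie in intervals of length $2KH/n$. The other $n$ lie in intervals of length $4\alpha KH\le8KH^2/n$. The squared lengths sum to at most $68K^2H^4/n$.

By Azuma–Hoeffding, the martingale leaves $[-\zeta,\zeta]$ with probability at most $\beta/(m|\mathcal Q|)$. A union bound over gates and coordinates finishes the proof. ∎

## C Proof of Theorem 1

Work on the event of Lemma 4. The choice of $n$ gives $\zeta\le\eta/(4H)\le H$, so $x_j\in[-3H,3H]^m$. Assumption 2 and step 2(a) give
$$w_j\cdot x_j\ge-\epsilon_{gate}-\zeta.$$
The average regret of Hedge is at most $6H\sqrt{\ln m/(2n)}\le\zeta$. Hence $\frac1n\sum_jx_j\ge-\epsilon_{gate}-2\zeta$ in every coordinate. Applying Lemma 4 again,
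$$\frac1n\sum_{j=1}^nA_{j-1}(q_j)\ge-\epsilon_{gate}-3\zeta.$$
Sum Lemma 2 over $j$ and use $4H^3/n\le H\zeta$. We obtain
$$J(\pi_{out})-J(\mathsf p)\ge-H\epsilon_{gate}-3H\zeta-\frac{4H^3}n\ge-H\epsilon_{gate}-\eta.$$

It remains to bound the length of a conditioned probe. We have $\mathbf EL\ge H$, $\mathbf EL^2\le6H^2$ and
$$\frac Ln-\frac{L^2}{2n^2}\le\Pr(E_j\mid L)\le\frac Ln.$$
Since $n\ge6H$, this gives $\alpha\ge H/(2n)$. Therefore $\mathbf E[L\mid E_j]\le\mathbf EL^2/(n\alpha)\le12H$. ∎

## D Proof of Theorem 2

### D.1 Proof of Lemma 6

Combine a nearly optimal feasible mixture with the Slater mixture, giving the latter weight $\kappa/\varphi$. Since $r\ge0$,
$$J^*_\kappa\ge(1-\kappa/\varphi)J^*\ge J^*-H\kappa/\varphi.$$

Next we describe a test for a target $z=(v,\kappa,\dots,\kappa)$ with $v\in[0,H]$. Start from $\mathcal W_1=\Delta_m$ and run $R=\lceil3I\ln(4H/\eta)\rceil$ rounds. In round $j$, call the solver at the centroid $w_j$ of $\mathcal W_j$, and estimate the value of its output by $\hat J_j\in[-H,H]^m$ to accuracy $\eta$. Put
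$$d_j=\hat J_j-z,\qquad\mathcal W_{j+1}=\{w\in\mathcal W_j:(w-w_j)\cdot d_j<0\}.$$
Stop early if this set is empty. Then solve the matrix game $u=\max_p\min_i\sum_jp_jd_{j,i}$. A basic optimal solution $p$ has at most $m$ nonzero entries. Accept $v$ if $u\ge-\epsilon_{opt}-2\eta$.

Assume that all solver calls and estimates succeed, which holds with probability at least $1-\beta$ at the stated cost. Acceptance then implies $J(\mathsf p)\ge z-\epsilon_{opt}-3\eta$.

We claim that the test accepts whenever some mixture from $\Pi$ has value at least $z$. In that case Assumption 3 gives $w_j\cdot d_j\ge-\epsilon_{opt}-\eta$ for every $j$. If the test rejected, the minimax theorem would give $w\in\Delta_m$ with $w\cdot d_j<-\epsilon_{opt}-2\eta$ for every $j$.

Let $a=\eta/(4H)$. Since $\|d_j\|_\infty\le2H$, each $w'\in(1-a)w+a\Delta_m$ would satisfy
$$w'\cdot d_j\le w\cdot d_j+\eta<w_j\cdot d_j.$$
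This simplex would survive every cut. Its relative volume is $a^I$, while Grünbaum's inequality bounds the surviving relative volume by $(2/3)^R<a^I$. The contradiction proves the claim.

In particular, $v=0$ is accepted, and every rejected $v$ is at least $J^*_\kappa$. Bisection on $[0,H]$ therefore finds an accepted $v\ge J^*_\kappa-\eta$ after $O(\ln(4H/\eta))$ tests. ∎

Exact centroids are unnecessary. Any point for which every cut keeps at most $2/3$ of the volume will do, and such a point can be found in randomized polynomial time (Bertsimas and Vempala 2004).

### D.2 Analysis of Constraint and Objective

Lemma 6 and Theorem 1 together give
$$J(\pi_{out})\ge(J^*_\kappa,\kappa,\dots,\kappa)-\epsilon_{opt}-H\epsilon_{gate}-5\eta=(J^*_\kappa-\kappa,0,\dots,0).$$
So every constraint holds. Since $\varphi\le H$, the reward gap is at most
$$\frac{H\kappa}\varphi+\kappa\le\frac{2H\kappa}\varphi=\epsilon+\frac{2H}\varphi(\epsilon_{opt}+H\epsilon_{gate}).$$
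Substituting $K\le I+1$ and the value of $\eta$ gives the number of trajectories. ∎

## E Proof of Theorem 3

### E.1 The Construction

Let $\mathsf p$ be the mixture of Lemma 6. We use a different controller $D_j$, whose memory favors the most recently learned policy.

At time zero, $D_j$ draws a policy $\sigma_0$ from $\mathsf p$ and sets $\ell=0$. At each step it draws a uniform ticket $U\in[n]$. If $U\le j$, it acts by $\sigma_U$ and sets $\ell\leftarrow\max(\ell,U)$. Otherwise it acts by $\sigma_\ell$. Thus $D_0=\mathsf p$, and $D_n$ is the state-wise average in the theorem.

Let $T$ be the first step at which the ticket equals $j$. The controllers $D_j$ and $D_{j-1}$ agree before $T$. Put
$$b=\mathbf E\gamma^T=\frac{1/n}{1-\gamma(1-1/n)}\le\frac Hn.$$

Reweight the law of the history up to $T$ by $\gamma^T/b$. To sample from this law, draw $T$ with probabilities proportional to $(\gamma(1-1/n))^T$, and run $D_{j-1}$ with the earlier tickets uniform on $[n]\setminus\{j\}$. Let $\mu_j$ be the resulting law of $s_T$. Let $y_j$ be the expected difference, under the same law, between the continuation values of $D_j$ and $D_{j-1}$ from step $T$. Then
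$$J(D_j)-J(D_{j-1})=b\,y_j.\tag{2}$$

Put $\tau_j=(j-1)/n$, and let $\bar\sigma_j$ be the state-wise average of $\sigma_1,\dots,\sigma_{j-1}$ (arbitrary for $j=1$). Obtain $\sigma_j$ by calling the solver with weights $w_j$ in $\mathcal M_j=\mathcal M[\tau_j,\bar\sigma_j]$, started from $\mu_j$.

Two trajectories, one for each continuation, give an unbiased estimate $\hat y_j\in[-2H,2H]^m$ of $y_j$. Each records $Hc$ at a geometric time after $T$. Update $w_j$ by Hedge with the losses $\hat y_j$. Choose the solver's confidence so that all $n$ calls succeed with probability at least $1-\beta$.

### E.2 Analysis of One Stage

Consider the scalar reward $w_j\cdot c$ in $\mathcal M_j$. Let $Q^*(s,a)$ be the value of executing $a$ now, without override, and continuing optimally. Define $Q^{\sigma_j}$ in the same way with continuation $\sigma_j$, and put $F(s)=\sup_aQ^*(s,a)$. Then
$$V^*(s)=(1-\tau_j)F(s)+\tau_jQ^*(s,\bar\sigma_j),$$
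$$V^{\sigma_j}(s)=(1-\tau_j)Q^{\sigma_j}(s,\sigma_j)+\tau_jQ^{\sigma_j}(s,\bar\sigma_j).$$
Subtract these equations and use $Q^*\ge Q^{\sigma_j}$. The solver's guarantee gives
$$\mathbf E_{s\sim\mu_j}\big[F(s)-Q^{\sigma_j}(s,\sigma_j)\big]\le\frac{\epsilon_{opt}}{1-\tau_j}.$$

From step $T$ onward, $D_j$ has $\ell=j$. It executes $\sigma_j$ at $T$ and then follows $\sigma_j$ in $\mathcal M_j$. Its continuation value is therefore $Q^{\sigma_j}(s_T,\sigma_j)$.

The controller $D_{j-1}$ takes some action at $T$. Afterwards it also obeys every ticket below $j$, so by the Bellman inequality its continuation value is at most $F(s_T)$, whatever its memory. Hence $w_j\cdot y_j\ge-\epsilon_{opt}/(1-\tau_j)$, and
$$\frac1n\sum_{j=1}^nw_j\cdot y_j\ge-\epsilon_{opt}\sum_{i=1}^n\frac1i\ge-(1+\ln n)\,\epsilon_{opt}.$$

### E.3 Final Bound

Apply Azuma–Hoeffding to $\sum_jw_j\cdot(y_j-\hat y_j)$ and to each coordinate of $\sum_j(\hat y_j-y_j)$, and combine with the Hedge bound. With probability at least $1-\beta$, each of the three error terms is at most $4H\sqrt{n\ln((m+1)/\beta)/2}$. Thus
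$$\frac1n\sum_{j=1}^ny_j\ge-(1+\ln n)\,\epsilon_{opt}-9H\sqrt{\frac{\ln((m+1)/\beta)}n}.$$
Summing (2) and using $bn\le H$ gives
$$J(D_n)\ge J(\mathsf p)-H(1+\ln n)\,\epsilon_{opt}-\eta\ge(J^*_\kappa-\kappa,0,\dots,0).$$
The reward bound follows as in Appendix D.2. ∎

## F Proof of Theorem 4

### F.1 Hidden Levels

Both instances partition the states uniformly at random into a fixed number of *levels* $S_0,S_1,\dots$, each of size $M$. The initial state is uniform on $S_0$. Signals and transitions depend on a state only through its level, and each new state is uniform within its level. We let $M\to\infty$.

Suppose that the algorithm's only information about the partition is the levels of the at most $B$ states it observes. Given this information, the partition is uniform among the consistent partitions. Apart from the observed states, each level is therefore a uniform sample without replacement.

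Fix a bounded number of actions. By Hoeffding's inequality for such samples, the average of $\pi_{out}(a|s)$ over each level differs from its average over all levels by $o(1)$, with probability $1-o(1)$. In both instances, $J(\pi_{out})$ is a continuous function of these averages. Consequently, with probability $1-o(1)$, the output has value within $o(1)$ of a policy that draws its actions i.i.d.

Averaging over the random instance then yields one fixed instance with the claimed probability.

### F.2 The Approximation Term Is Necessary

Use levels $0,1,2$ and actions $1,2$. Action $a$ leads to level $a$. The reward and the constraint function are, for $i=1,2$,
$$c_i(s,a)=\tfrac12\big(1+\mathbf 1\{a=i\}\big)-\delta\,\mathbf 1\{\text{level}(s)\notin\{0,a\}\}.$$
The uniform mixture of the two constant policies has value $3H/4$ in both coordinates.

Let $\mathcal Q$ consist of the two constant gates. For every controller,
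$$V_C(s,k)=v_k-\delta\,\mathbf 1\{\text{level}(s)\notin\{0,k\}\},$$
where the vector $v_k$ does not depend on $s$. The constant gate that maximizes $w\cdot v_k$ therefore has $w\cdot A_C\ge-\delta$, which is Assumption 2.

An i.i.d. policy that plays action $1$ with probability $1/2+y$ has smaller coordinate
$$\frac{3H}4-\frac{H|y|}2-\delta(H-1)\Big(\frac12-2y^2\Big)\le\frac{3H}4-\frac{\delta(H-1)}2,$$
because $2\delta y^2\le|y|/2$. Appendix F.1 now proves the first claim.

### F.3 Blends Are Necessary

**The instance.** Use levels $0,\dots,2B$, one additional absorbing state $\bot$, and the action set $[M]$. Draw distinct secret actions $b_1,\dots,b_{2B}$ uniformly at random.

At level $i$, the action $b_j$ is *valid* if $j\ge i$. A valid action $b_j$ leads to level $j$ and pays $(r,g)=(1,-1)$ if $j$ is even, or $(0,1)$ if $j$ is odd. Every other action, and every action at $\bot$, pays $(0,-1)$ and leads to $\bot$.

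Always playing $b_1$ shows that $\varphi=H$. Since $2r+g\le1$, we have $J^*\le H/2$. The uniform mixture of the constant policies $b_1$ and $b_2$ attains this value.

**The solver.** On call $h$, the solver returns whichever of the constant policies $b_{2h-1}$ and $b_{2h}$ has the larger weighted payoff. This answer is optimal from $\bot$ and from every level up to $2h-2$. If it is not $\delta$-optimal from the requested distribution, the solver falls back to an optimal policy. A fallback requires mass greater than $\delta/(2H)$ on levels above $2h-2$.

Compare the interaction with an idealized one in which there is no fallback, call $h$ reveals both $b_{2h-1}$ and $b_{2h}$, and unrevealed secret actions are invalid. In the idealized interaction, the unrevealed secrets are uniform among the remaining actions, given the algorithm's view.

A played action is therefore an unrevealed secret with probability at most $2B/(M-2B)$. The same quantity bounds the expected mass that call $h$ places above level $2h-2$. Indeed, a trajectory reaches such a level only if its first action outside the revealed list is a secret.

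By Markov's inequality and a union bound, the two interactions agree with probability $1-o(1)$. Appendix F.1 applies to the idealized one.

**Independent actions.** Consider an i.i.d. policy that puts mass $e$ on the even-indexed secrets and mass $o$ on the odd-indexed ones. Let $L$ be its expected discounted time outside $\bot$. Then
$$J_r\le eL,\qquad J_g\le2oL-H.$$

In each disjoint pair of consecutive steps, the policy plays two secrets of opposite parity in decreasing order with probability $eo$. This sends it to $\bot$, so $L\le\min\{H,2/(eo)\}$.

If $J_g\ge-H/5$, then $o\ge2/5$, and hence $J_r\le2/o\le5$. By Appendix F.1, with probability $1-o(1)$ a feasible output has reward at most $5+o(1)$. This is at most $6$ for large $M$. ∎
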